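# Dimension-free false discovery control for matrix-valued predictors under arbitrary correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Row and column tests for a matrix predictor are non-directional and can be strongly correlated, so the Benjamini–Hochberg (BH) procedure has no general guarantee for them. We show that a shared variance estimate supplies one. Consider $F$ tests with at least $q$ numerator degrees of freedom and a common independent denominator with $\nu$ degrees of freedom. They may be model-free row tests for a Gaussian predictor with known covariance, or tests of arbitrary linear hypotheses in a Gaussian linear model. For $\alpha\le 1/2$, we prove that BH has false discovery rate (FDR) at most $\pi_0\alpha\{1+C\nu^5\exp(-cq^3/\nu^2)\}$, where $\pi_0$ is the proportion of true nulls and the constants are universal. The bound holds for every correlation structure and every number of hypotheses. It gives asymptotic control when $\nu=o(q^{3/2}/\sqrt{\log q})$. In the model-free problem this range is sharp up to the logarithm: if $q\to\infty$ and $\nu/q^{3/2}\to\infty$, the worst-case FDR is eventually at least $1.03\alpha$. For a matrix normal predictor, the exponent improves to $q^2/\nu$. We also obtain asymptotic control when the Kronecker factors are estimated accurately enough from independent data.

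**Keywords:** Benjamini–Hochberg procedure, $F$ test, Kronecker covariance, variable selection

## 1 Introduction

When a predictor is a matrix, such as an array of electrodes by time points, one often wants to select whole rows or columns. Consider the model

$$Y=\psi(\mathbf X,\epsilon),\tag{1}$$

where $\mathbf X\in\mathbb R^{p\times q}$, the noise $\epsilon$ is independent of $\mathbf X$, and $\psi$ is unknown. Row $j$ is inactive if $Y$ is independent of it given the other rows. We wish to test all rows, or all columns, with FDR control.

Yan, Zhang & Zhao (2026) treat this problem for matrix normal predictors by data splitting and mirror statistics. Their guarantee is asymptotic and rests on regularity conditions, such as the existence of limiting false discovery proportions. Mirror thresholds do not in general tolerate strong dependence. For positively equicorrelated null Gaussian scores, their FDR tends to $1/2$ (Zhang 2026a). An alternative is to apply BH (Benjamini & Hochberg 1995) to quadratic row statistics in the style of Li & Dong (2021). Yan, Zhang & Zhao point out that this route lacks a theory.

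**BH under dependence.** BH controls the FDR under positive regression dependence, and may lose a factor of order $\log p$ in general (Benjamini & Yekutieli 2001). It was long believed to be valid for all correlated two-sided Gaussian tests. Dobriban (2026) disproved this, and Lei (2026) showed that no universal multiple of $\alpha$ bounds the FDR. Recent upper bounds depend on the correlation matrix (Ghosh & Sarkar 2026), require correlations to decay (Shang & Guo 2026), assume a single factor (Lei 2026), or concern the global null (Zhang 2026b). Fithian & Lei (2022) obtain exact control by recalibrating BH with a known dependence structure.

The counterexamples have one degree of freedom per test and a known variance. A row of a matrix has many degrees of freedom, and we show that studentizing then changes the answer.

**Contributions.**

- For the $F$ tests of Section 2, we bound the FDR of ordinary BH uniformly over the number of hypotheses, the correlations and the signals (Theorem 3.1). The relative excess is a polynomial in $\nu$ times $\exp(-cq^3/\nu^2)$, or times $\exp(-cq^2/\nu)$ under Kronecker dependence.
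- For model (1) with a general Gaussian predictor, we locate the boundary of uniform validity at $\nu=q^{3/2}$, up to a factor $\sqrt{\log q}$ (Theorem 3.5).
- We give conditions under which studentization costs no power asymptotically (Proposition 3.4), and conditions under which the Kronecker factors may be estimated (Theorem 3.6).

**Notations.** We write $[p]=\{1,\dots,p\}$ and $x_+=\max(x,0)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The letters $c,C$ denote positive universal constants that may change from line to line. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $Q(t)=\Pr(\chi^2_q>t)$.

## 2 Problem setup

For $k\in[p]$, let $Z_k$ be a random vector of dimension $q_k\ge q$. Let $s^2\sim\chi^2_\nu$ be independent of these vectors. Define

$$F_k=\|Z_k\|^2/s^2,\qquad P_k=H_k(F_k),\qquad H_k(t)=\Pr(\chi^2_{q_k}/\chi^2_\nu>t),\tag{2}$$

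where the chi-square variables are independent. These are the usual $F$-test $p$-values. BH rejects those with $P_k\le\alpha R/p$, where $R=\max\{i:P_{(i)}\le\alpha i/p\}$, or $R=0$ if no such $i$ exists.

Let $\mathcal N$ be the set of true nulls and $\pi_0=|\mathcal N|/p$. The FDR is the expected number of rejections in $\mathcal N$ divided, inside the expectation, by $\max(R,1)$.

**Assumption 2.1.** For each $j\in\mathcal N$, $Z_j\sim N(0,\mathbf I)$. There are fixed matrices $\mathbf A_{kj}$, with $\|\mathbf A_{kj}\|\le1$ and $\mathbf A_{jj}=\mathbf I$, such that $(Z_k-\mathbf A_{kj}Z_j)_{k\in[p]}$ is independent of $Z_j$.

**Assumption 2.2 (Kronecker dependence).** Assumption 2.1 holds with $q_k=q$ and $\mathbf A_{kj}=\rho_{kj}\mathbf I$ for scalars $\rho_{kj}$.

The non-null vectors need not be Gaussian. This is what allows an arbitrary $\psi$ in (1).

Let $(Y_i,\mathbf X_i)$, $i\in[n]$, be independent observations from (1), with $\mathbf X$ centered Gaussian and nonsingular. Write $X_{i,l}\in\mathbb R^q$ for row $l$ of $\mathbf X_i$. Let $\boldsymbol\Theta$ be the precision matrix of the stacked rows, with $q\times q$ blocks $\boldsymbol\Theta_{kl}$. Take weights $w_i$ that are functions of $(Y_1,\dots,Y_n)$ and satisfy $\sum_iw_i^2=1$, such as the normalized responses. Set

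$$Z_k=\boldsymbol\Theta_{kk}^{-1/2}\sum_{i=1}^nw_i\sum_{l=1}^p\boldsymbol\Theta_{kl}X_{i,l}.\tag{3}$$

Here $s^2$ is a single auxiliary random draw. If $\mathbf X\sim\mathcal{MN}_{p,q}(\mathbf 0,\mathbf U,\mathbf V)$, with $\boldsymbol\Omega=\mathbf U^{-1}$ and $\boldsymbol\Gamma=\mathbf V^{-1}$, then (3) becomes

$$Z_k=\Omega_{kk}^{-1/2}\,\boldsymbol\Gamma^{1/2}\,\bar{\mathbf X}^T\boldsymbol\Omega\,\mathbf e_k,\qquad\bar{\mathbf X}=\sum_iw_i\mathbf X_i.\tag{4}$$

For $w_i\propto Y_i$, this is a standardized row of the folding selection estimator $\boldsymbol\Omega\widehat{\mathrm E}[Y\mathbf X]$ of Yan, Zhang & Zhao (2026), computed on the whole sample.

**Lemma 2.3.** *Let $\mathcal N$ be the set of inactive rows. For every $n$ and $\psi$, the statistics (3) satisfy Assumption 2.1. For a matrix normal predictor they satisfy Assumption 2.2.*

**Remark 2.4 (Linear models).** Let $y\sim N(\mu,\sigma^2\mathbf I_n)$, where $\mu$ lies in a known subspace of dimension $n-\nu$. Test hypotheses $\mathbf B_k^T\mu=0$, where $\mathbf B_k$ has $q_k$ orthonormal columns in that subspace. The hypotheses may overlap in any way. Their classical $F$ tests have the form (2) with $Z_k=\mathbf B_k^Ty/\sigma$, and Assumption 2.1 holds with $\mathbf A_{kj}=\mathbf B_k^T\mathbf B_j$. The denominator comes from the residual sum of squares, so no randomization is needed.

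## 3 Multiple testing using F statistics

### 3.1 Row and column testing

We state the results for rows. Columns are handled by transposing $\mathbf X$. Proofs are in the Supplement.

**Theorem 3.1.** *Let $0<\alpha\le1/2$, and let $p,q,\nu\ge1$ be arbitrary. Under Assumption 2.1, BH applied to (2) satisfies*

$$\mathrm{FDR}\le\pi_0\alpha\left\{1+C\nu^5\exp(-cq^3/\nu^2)\right\}.$$

*Under Assumption 2.2,*

$$\mathrm{FDR}\le\pi_0\alpha\left\{1+C\nu^5\exp(-cq^2/\nu)\right\}.$$

The factors in braces do not involve $p$, $\alpha$, the correlations or the signals. Dividing the nominal level by the relevant factor therefore gives exact finite-sample control. The next statement follows by substitution.

**Corollary 3.2.** *There is a universal $c_1>0$ with the following property. Let $q\ge2$ and $\alpha\le1/2$. Suppose that Assumption 2.1 holds with $\nu\le c_1q^{3/2}/\sqrt{\log q}$, or that Assumption 2.2 holds with $\nu\le c_1q^2/\log q$. Then $\mathrm{FDR}\le\pi_0\alpha(1+C/q)$ for every $p$.*

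To see the mechanism, fix a null $j$ and increase $F_j$ while holding $\|Z_j\|^2+s^2$ fixed. Conditioning of this kind is used for $t$ statistics by Sarkar (2008) and Fithian & Lei (2022). The denominator shrinks, which pushes every other statistic up. By convexity, a numerator can offset this only if it is already well below the value it would have at $Z_j=0$. For any single row this is exponentially unlikely.

When $p$ is huge, many such rows exist and a union bound fails. The key step shows that their expected share *of the rejections* is still exponentially small.

For moderate $p$, the union bound does give explicit constants.

**Proposition 3.3.** *Under Assumption 2.2, with $b=H_1^{-1}(\alpha)$,*

$$\mathrm{FDR}\le\pi_0\alpha\{1+p(\log p)(1+b)^{-(q-1)}\}.$$

For example, if $p=q=100$, $\nu=1000$ and $\alpha\le0.2$, then $b\ge0.1$ and $\mathrm{FDR}\le1.04\,\pi_0\alpha$.

The valid ranges include $\nu\gg q$, where studentization is nearly free.

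**Proposition 3.4.** *Let $q_k=q$, $1\le L\le q$ and $qL=o(\nu)$, and fix $\eta\in(0,1]$. Let $\mathcal R_\chi$ be the rejection set of BH at level $\alpha/(1+\eta)$, applied to the chi-square $p$-values $Q(\|Z_k\|^2)$. With probability tending to one, if the $p$-value cutoff of that procedure is at least $e^{-L}$, then BH at level $\alpha$ applied to (2) rejects all of $\mathcal R_\chi$.*

With $L=\log(2p/\alpha)$, the cutoff condition holds whenever $\mathcal R_\chi$ is nonempty. For a matrix normal predictor, fixed $\alpha$ and $\log p=o(q/\log q)$, one choice of $\nu$ thus gives both asymptotic FDR control and the power of chi-square BH at any fixed lower level.

### 3.2 Sharpness

The upper limit on $\nu$ cannot be removed. Too precise a variance estimate destroys the guarantee, even as $q$ grows.

**Theorem 3.5.** *Fix $0<\alpha\le1/2$, and let $q\to\infty$ with $\nu/q^{3/2}\to\infty$. For all large $q$, there exist $p$, $n$, a nonsingular centered Gaussian law for $\mathbf X\in\mathbb R^{p\times q}$, and a binary response following (1), such that BH applied to (2)–(3) with $w_i\propto Y_i$ has*

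$$\mathrm{FDR}\ge1.03\,\alpha.$$

The covariance in this example is not a Kronecker product. Taking $\nu\asymp q^{7/4}$ shows that the matrix normal structure provably matters. The procedure is then asymptotically valid uniformly over matrix normal predictors, but not over all Gaussian predictors.

### 3.3 Estimated covariance matrices

Replace $\boldsymbol\Omega,\boldsymbol\Gamma$ in (4) by positive definite estimates that are independent of the $n$ observations and of $s^2$.

**Theorem 3.6.** *Let $\mathbf X$ be matrix normal, fix $\alpha<1/2$, and put $L=\log(pq)$. Suppose that, with probability tending to one and for some scaling of the factors,*

$$\|\mathbf U^{1/2}\widehat{\boldsymbol\Omega}\mathbf U^{1/2}-\mathbf I\|\le\varepsilon,\qquad\|\mathbf V^{1/2}\widehat{\boldsymbol\Gamma}\mathbf V^{1/2}-\mathbf I\|\le\varepsilon.\tag{5}$$

*If $L^3=o(q)$, $\nu=o(q^2/L)$, $\varepsilon^2qL\to0$ and $\varepsilon^2n\sqrt{L/q}\to0$, then $\mathrm{FDR}\le\pi_0\alpha+o(1)$, uniformly in $\psi$.*

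For $p\asymp q$, Franks et al. (2021, Theorem 2.7) show that the maximum likelihood estimator from $N\gg\log^2p$ matrices satisfies (5) with $\varepsilon=O(\log p/\sqrt N)$. This needs no sparsity and no bound on condition numbers. Hence $N\ge\max(p\log^4p,\ n\log^3p/\sqrt p)$ held-out matrices suffice. They form a vanishing fraction of the sample once $n\gg p\log^4p$.

### 3.4 Element-wise testing

Select element $(j,k)$ when row $j$ and column $k$ are both selected, and count it as false if either is inactive. If both selections are nonempty, the false discovery proportion is

$$1-(1-\mathrm{FDP}_{\rm row})(1-\mathrm{FDP}_{\rm col})\le\mathrm{FDP}_{\rm row}+\mathrm{FDP}_{\rm col}.$$

Otherwise it is zero. The element-wise FDR is therefore at most the sum of the row and column bounds. As in Yan, Zhang & Zhao (2026), this concerns the activity of individual elements only when the active elements form a submatrix.

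## 4 Discussions

A common denominator with a suitable number of degrees of freedom protects BH against every correlation structure allowed by Assumption 2.1, however many hypotheses are tested. In a linear model with too many residual degrees of freedom, one can enter this range by using a fixed subspace of the residuals.

Several questions remain open. A factor $\sqrt{\log q}$ separates Corollary 3.2 from Theorem 3.5. The counterexample uses a very large $p$ and lies outside both the Kronecker class and the homoscedastic linear model, so the true thresholds in those two classes may be larger than our sufficient ones. Finally, validity needs no coverage condition, but (3) is a first-moment statistic and can lack power under symmetric links.

# Supplement

## A Auxiliary results

Let $\theta$ be uniform on the unit sphere of $\mathbb R^m$, let $\|a\|\le1$, and let $\phi$ be the angle between $\theta$ and a fixed nonzero vector. For $x>0$,

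$$\Pr(\langle a,\theta\rangle>x)\le e^{-mx^2/2},\qquad\Pr(\sin\phi<x)\le x^{m-1}.\tag{6}$$

The first bound is Lemma 2.2 of Ball (1997). The second is trivial for $m=1$. For $m\ge2$, it holds because $\sin^2\phi\sim\mathrm{Beta}(\frac{m-1}2,\frac12)$ is stochastically larger than $\mathrm{Beta}(\frac{m-1}2,1)$.

**Lemma A.1.** *Let $H(t)=\Pr(\chi^2_m/\chi^2_\nu>t)$ and $h(t)=-d\log H(t)/d\log t$. Define $h_\infty$ in the same way from $\Pr(\chi^2_m>t)$.*

1. *Both $h$ and $h_\infty$ are nondecreasing, and $h\le\nu/2$.*
2. *For a universal $c_0>0$, $H(t)\le1/2$ implies $t\ge c_0m/\nu$ and $h(t)\ge c_0$.*
3. *If $1\le L\le m$ and $H(t)\ge e^{-L}$, then $h(t)\le C\sqrt{mL}$.*
4. *If $m\ge2$, then $(t-m)_+/2\le h_\infty(t)\le(t-m)_+/2+C\sqrt m$.*

*Proof.* The logarithm of a chi-square variable has a log-concave density, as does a difference of two independent such logarithms. This gives monotonicity. For independent $T\sim\chi^2_m$ and $S\sim\chi^2_\nu$, differentiating in a scale parameter gives

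$$2h(t)=\mathrm E[T-m\mid T>tS]=\mathrm E[\nu-S\mid T>tS],\qquad2h_\infty(t)=\mathrm E[T-m\mid T>t].$$

Part 1 follows.

The variables $\log\{(T/m)/(S/\nu)\}$, for $m,\nu\ge1$, form a tight family. Their lower quartiles and medians therefore lie in a fixed interval $[-C,C]$. Between these two points $\log H$ falls by $\log(3/2)$. Monotonicity of $h$ now gives part 2.

For $0<x\le1/4$, Jensen's inequality gives

$$2xh(t)\le L+\log\mathrm Ee^{x(T-m)}\le L+2mx^2.$$

Taking $x=\sqrt{L/m}/4$ proves part 3.

For $m\ge2$, $T$ is log-concave, so $\mathrm E[T-t\mid T>t]$ is nonincreasing in $t$. At $t=m$ it is at most $C\sqrt m$. This proves part 4 for $t\ge m$, and monotonicity covers $t<m$. ∎

**Lemma A.2.** *Take $m=q$, and suppose $q=o(\nu)$ and $t_*=q+o(\sqrt\nu)$. Then*

$$\sup_{t\le t_*}\left|\frac{H(t/s^2)}{Q(t)}-1\right|=o_P(1),\qquad\sup_t|H(t/s^2)-Q(t)|=O_P(\sqrt{q/\nu}).$$

*Proof.* Let $\xi=\tilde s^2/s^2$, where $\tilde s^2$ is an independent copy of $s^2$. Then $H(t/s^2)=\mathrm E[Q(t\xi)\mid s]$ and $\mathrm E|\log\xi|\le C/\sqrt\nu$. The density of $\log\chi^2_q$ is at most $C\sqrt q$, which proves the second claim.

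Put $h_*=h_\infty(t_*)$. For $t\le t_*$,

$$\exp\{-h_\infty(t_*\xi)(\log\xi)_+\}\le Q(t\xi)/Q(t)\le\max(1,\xi^{-h_*}).$$

By Lemma A.1(4), $h_*=o(\sqrt\nu)$ and $h_\infty(t_*\xi)=o_P(\sqrt\nu)$. For $q=1$, the same follows from the normal Mills ratio. Both bounds therefore tend to one in probability. They are uniformly integrable, since

$$\mathrm E\xi^{-2h_*}=\Gamma(\nu/2+2h_*)\Gamma(\nu/2-2h_*)/\Gamma(\nu/2)^2\to1.$$

Taking conditional expectations finishes the proof. ∎

**Proof of Proposition 3.4.** If $Q(t)\ge e^{-L}$, the standard chi-square tail bound gives $t\le q+2\sqrt{qL}+2L=q+o(\sqrt\nu)$. By Lemma A.2, with probability tending to one, $H(t/s^2)\le(1+\eta)Q(t)$ for all such $t$. Apply this at the cutoff of the chi-square procedure. Each $k\in\mathcal R_\chi$ then has $P_k\le\alpha|\mathcal R_\chi|/p$, so BH rejects it. ∎

## B Proof of Lemma 2.3

This is the usual model-X argument (Candès et al. 2018). The vector $\boldsymbol\Theta_{jj}^{-1/2}\sum_l\boldsymbol\Theta_{jl}X_{i,l}$ is standard normal and independent of the other rows of $\mathbf X_i$. If $j$ is inactive, it is independent of those rows and $Y_i$ jointly. Hence, given all responses and all rows other than $j$, we have $Z_j\sim N(0,\mathbf I)$.

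Set $\mathbf A_{kj}=\boldsymbol\Theta_{kk}^{-1/2}\boldsymbol\Theta_{kj}\boldsymbol\Theta_{jj}^{-1/2}$. Its norm is at most one because $\boldsymbol\Theta\succ0$. The coefficient of $X_{i,j}$ in $Z_k-\mathbf A_{kj}Z_j$ is zero, so this difference is a function of the conditioning variables.

In the matrix normal case, $\boldsymbol\Theta_{kj}=\Omega_{kj}\boldsymbol\Gamma$, so $\mathbf A_{kj}$ is a multiple of $\mathbf I$. ∎

## C Proofs of Theorem 3.1 and Proposition 3.3

### C.1 Reduction to a path

Fix $j\in\mathcal N$ and define

$$W=\|Z_j\|^2+s^2,\qquad\theta=\frac{Z_j}{\|Z_j\|},\qquad v_k=\frac{Z_k-\mathbf A_{kj}Z_j}{\sqrt W}.$$

Write $u=P_j$, $f=F_j$ and $r=\sqrt{f/(1+f)}$. Each of these three numbers determines the others, and $f,r$ increase as $u$ decreases.

The variables $u$, $\theta$ and $(W,v_1,\dots,v_p)$ are independent. Moreover, $u$ is uniform on $(0,1)$ and $\theta$ is uniform on the sphere. From now on we condition on $(W,v_1,\dots,v_p)$. Since $s^2=W/(1+f)$,

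$$F_k(u)=(1+f)\,g_k(r)^2,\qquad g_k(r)=\|v_k+r\mathbf A_{kj}\theta\|.\tag{7}$$

Let $R(u)$ be the number of BH rejections, and let $\mathcal U\subset(0,\alpha]$ be the set of $u$ at which $j$ is rejected. Both depend on $\theta$. On $\mathcal U$ we have $R(u)\ge pu/\alpha$. The conditional contribution of $j$ to the FDR is $(\alpha/p)\mathrm E_\theta J$, where

$$J=\frac p\alpha\int_{\mathcal U}\frac{du}{R(u)}.$$

**Lemma C.1.** *Let $g\ge0$ be convex on $[0,1)$, let $F(u)=(1+f)g(r)^2$, and let $0<\kappa\le1$. If $g(0)\le(1+\kappa f)g(r)$, then for all $u'\le u$, with corresponding $f'$ and $r'$,*

$$F(u')\ge F(u)\left(\frac{1+f'}{1+f}\right)^{1-\kappa}.$$

*Proof.* By convexity,

$$g(r')\ge g(r)-(r'/r-1)\{g(0)-g(r)\}\ge g(r)\{1-\kappa f(r'/r-1)\}.$$

The last factor is the tangent line at $r$ to the concave function $r'\mapsto\{(1-r'^2)/(1-r^2)\}^{\kappa/2}$, so it dominates that function. Now square and use $1-r^2=1/(1+f)$. ∎

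### C.2 Proof of Theorem 3.1

Let $b_k=H_k^{-1}(\alpha)$ and $b=\min_kb_k$. By Lemma A.1(2), $b\ge c_0q/\nu$. For $u\le\alpha$ we have $f\ge b$.

**Step 1: adverse hypotheses are rare.** For fixed $u\le\alpha$, define

$$F_k^0=\frac{(1+f)\|v_k\|^2}{(1+f/2)^2},\qquad P_k^0=H_k(F_k^0).$$

These do not depend on $\theta$. Call $k$ *adverse* at $u$ if $F_k^0\ge b_k$ and $F_k(u)<F_k^0$.

If $k$ is adverse, then $v_k\ne0$. With $a_k=\mathbf A_{kj}^Tv_k/\|v_k\|$, we then have

$$-r\langle a_k,\theta\rangle\ \ge\ \|v_k\|-g_k(r)\ >\ \frac f2\cdot\frac{\|v_k\|}{1+f/2}\ \ge\ \frac f2\sqrt{\frac b{1+f}}.$$

Thus $-\langle a_k,\theta\rangle>\sqrt{bf}/2$, where $\|a_k\|\le1$. This is impossible when $f\ge4/b$. In all cases, by (6), it has probability at most

$$\beta=\exp(-qb^2/8).\tag{8}$$

Under Assumption 2.2, let $\phi_k$ be the angle between $v_k$ and $\theta$. Then $g_k(r)\ge\|v_k\|\sin\phi_k$, so an adverse $k$ has $\sin\phi_k<1/(1+b/2)$. By (6), we may instead take

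$$\beta=(1+b/2)^{-(q-1)}.\tag{9}$$

**Step 2: they are also rare among the rejections.** For $u\in\mathcal U$, let $D(u)$ be the number of adverse rejections, and put $\delta(u)=D(u)/R(u)$. We claim that for each $u\le\alpha$,

$$\mathrm E_\theta[\delta(u)\mathbb 1(u\in\mathcal U)]\le\beta\{1+\log(\alpha/u)\}.\tag{10}$$

Rank the hypotheses by increasing $P_k^0$, breaking ties by index, and let $i(k)$ be the rank of $k$. The ranks do not depend on $\theta$.

Suppose $u\in\mathcal U$ and $D>0$. Let $k_*$ be the adverse rejection of largest rank, and write $i_*=i(k_*)$. Let $D_*\ge D$ be the number of adverse hypotheses of rank at most $i_*$.

Every $k$ of rank at most $i_*$ satisfies

$$P_k^0\le P_{k_*}^0\le P_{k_*}\le\alpha R/p\le\alpha.$$

In particular, $F_k^0\ge b_k$. If such a $k$ is not adverse, then $P_k\le P_k^0$, so it is rejected. Therefore $R\ge D+i_*-D_*$, and

$$\frac DR\le\frac D{D+i_*-D_*}\le\frac{D_*}{i_*}.$$

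Also $R\ge R_0:=\lceil pu/\alpha\rceil$. Combining the two bounds,

$$\delta(u)\le\frac{D_*}{\max(i_*,R_0)}\le\sum_{k=1}^p\frac{\mathbb 1(k\text{ is adverse})}{\max\{i(k),R_0\}}.$$

Since $\sum_{i\le p}1/\max(i,R_0)\le1+\log(p/R_0)$, taking expectations proves (10).

**Step 3: the other rejections compensate.** Let $u\in\mathcal U$, and let $k$ be a non-adverse rejection at $u$. Then $F_k(u)\ge b_k$, and so $F_k(u)\ge F_k^0$. Lemma C.1 applies with $\kappa=1/2$.

For $u'\le u$, Lemma A.1(1) gives $\log(f'/f)\ge(2/\nu)\log(u/u')$. Hence

$$\log\frac{F_k(u')}{F_k(u)}\ge\frac12\log\frac{1+f'}{1+f}\ge\frac b{2(1+b)}\log\frac{f'}f\ge\frac b{(1+b)\nu}\log\frac u{u'}.$$

By Lemma A.1(2),

$$P_k(u')\le P_k(u)\,(u'/u)^{1/K},\qquad K=\frac{(1+b)\nu}{c_0b}\in[1,C\nu^2].$$

Put $m(u)=u\{1-\delta(u)\}^K$, and suppose $u'\le m(u)$. At $u'$, there are at least $\{1-\delta(u)\}R(u)$ $p$-values no larger than $\alpha\{1-\delta(u)\}R(u)/p$. The definition of BH gives

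$$R(u')\ge\{1-\delta(u)\}R(u)\ge p\,m(u)/\alpha.$$

If instead $u'\in\mathcal U$ and $u'>m(u)$, then $R(u')\ge pu'/\alpha>p\,m(u)/\alpha$. So, with $m_*=\sup_{u\in\mathcal U}m(u)$,

$$R(u')\ge p\max(u',m_*)/\alpha\qquad\text{for all }u'\in\mathcal U.\tag{11}$$

If $\mathcal U$ is empty then $J=0$. Otherwise $m_*>0$, because $j$ itself is never adverse.

**Step 4: integration.** Fix $\gamma>0$. If $u\in\mathcal U$ and $u>m_*e^\gamma$, then $\{1-\delta(u)\}^K<e^{-\gamma}$. Hence $K\delta(u)\ge1-e^{-\gamma}\ge\gamma/(1+\gamma)$.

Split the integral defining $J$ at $m_*$ and $m_*e^\gamma$, and use (11):

$$J\le1+\gamma+(1+1/\gamma)K\int_{\mathcal U}\delta(u)\frac{du}u.$$

By Step 1, $\delta(u)=0$ for $u<u_0:=\min\{\alpha,H_j(4/b)\}$. By Lemma A.1(1),

$$\ell:=\log(\alpha/u_0)\le\nu\{\log(2/b)\}_+\le\nu\log(C\nu).$$

Thus (10) gives $\mathrm E_\theta J\le1+\gamma+(1+1/\gamma)y$, where

$$y=K\beta(\ell+\ell^2/2)\le C\nu^5\beta.$$

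Optimizing over $\gamma$,

$$\mathrm E_\theta J\le(1+\sqrt y)^2\le1+C\nu^5\sqrt\beta.$$

Average over the conditioning variables and sum over $j\in\mathcal N$. With (8) and $b\ge c_0q/\nu$, this is the first bound.

For the second bound, if $b\ge2$ then $\ell=y=0$. If $b<2$, then (9) is at most $Ce^{-qb/4}\le Ce^{-cq^2/\nu}$. ∎

### C.3 Proof of Proposition 3.3

Suppose $\sin\phi_k\ge1/(1+b)$ for all $k$ with $v_k\ne0$. Lemma C.1 with $\kappa=1$ shows that every $F_k(u)$, and hence $R(u)$, is nonincreasing on $(0,\alpha]$. For each $u\in\mathcal U$,

$$\int_{\mathcal U\cap(0,u]}\frac{du'}{R(u')}\le\frac u{R(u)}\le\frac\alpha p.\tag{12}$$

So $J\le1$. This is the standard monotonicity argument of Blanchard & Roquain (2008).

By (6), the supposition fails with probability at most $p(1+b)^{-(q-1)}$. In that case, $R(u)\ge\lceil pu/\alpha\rceil$ on $\mathcal U$ still gives $J\le1+\log p$. ∎

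## D Proof of Theorem 3.5

Following Dobriban (2026) and Lei (2026), we let a common factor choose between different BH cutoffs. Here the choice is made through the norm of the factor. We first construct Gaussian statistics and then realize them in model (1). Constants in this section may depend on $\alpha$.

**Step 1: the statistics.** Choose integers $d\to\infty$ with $q^2/\nu=o(d)$ and $d=o(\sqrt q)$. Then

$$q/\sqrt d=o(\sqrt\nu),\qquad\sqrt{q/\nu}+\sqrt{d/q}=o(d^{-1/2}).\tag{13}$$

Let $\omega\sim N(0,\mathbf I_d)$ and $\zeta=(\|\omega\|^2-d)/\sqrt{2d}$, which is asymptotically standard normal. Put

$$t(\lambda)=q(1+\lambda\sqrt{2/d}),\qquad\tau=\sqrt q+z,$$

where the constant $z>0$ satisfies $e^{-z^2/2}\le0.002\alpha$. Gaussian concentration gives $Q(\tau^2)\le0.002\alpha$.

The hypotheses form five groups, of which only the first is null.

| Proportion | $Z_k$ |
|---|---|
| $\pi_0=0.995$ | $(\omega,\xi_k)$, with independent $\xi_k\sim N(0,\mathbf I_{q-d})$ |
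| $\pi_1$ | $\{\tau+(1+\langle a_k,\omega\rangle)/3\}\mathbf e_1$ |
| $\pi_2$ | $\tau\mathbf e_1$ |
| $\pi_3=Q(t(0.1))$ | $\sqrt{2q}\,\mathbf e_1$ |
| the remainder | $0$ |

For now, the $a_k$ are independent uniform unit vectors in $\mathbb R^d$. We work on the event $\|\omega\|^2\le2d$, whose probability tends to one. Given $\omega$, let $G_0(t)$ and $G_1(t;\|\omega\|)$ be the probabilities that $\|Z_k\|^2\ge t$ in the first two groups.

Write $y=\sqrt t-\sqrt q$. By (6), $G_1\le\exp\{-(3y-3z-1)_+^2/4\}$. Integrating Lemma A.1(4) gives $Q(t)\ge c\exp(-y^2-Cy)$ for $y\ge0$. We can therefore fix a constant $\pi_1\in(0,0.002]$ such that

$$\pi_1G_1(t;\varrho)\le Q(t)/4\qquad\text{for all }t\text{ and all }\varrho^2\le2d.\tag{14}$$

Let $I=[Q^{-1}(3/4),\tau^2]$, and define

$$\Delta(t)=(1/\alpha-\pi_0)Q(t)-\pi_1G_1(t;\sqrt d),\qquad\pi_2=\min_{t\in I}\Delta(t).$$

Then $0<\pi_2\le0.002$ and $\pi_3\le e^{-cq/d}=o(d^{-1/2})$. The proportions are thus feasible for large $q$.

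**Step 2: the null tail.** The density of $\chi^2_{q-d}$ is at most $C/\sqrt q$, so

$$\sup_t|G_0(t)-Q(t)|=O_P(\sqrt{d/q}).\tag{15}$$

By Lemma A.1(4), the ordinary hazard rate of $\chi^2_{q-d}$ at $t(\lambda)-d+O(\sqrt d)$ is $\{\lambda+o(1)\}/\sqrt{2d}$, uniformly in $\lambda\in[0,1]$. Hence, for bounded $\zeta$,

$$\frac{G_0(t(\lambda))}{\Pr\{\chi^2_{q-d}\ge t(\lambda)-d\}}=e^{\lambda\zeta}+o(1).$$

By log-concavity, this ratio is at most $e^{2|\zeta|}$ for all $\zeta$ when $q$ is large, and that bound is uniformly integrable. The expectation of the ratio is therefore $e^{\lambda^2/2}+o(1)$. Since $\mathrm EG_0=Q$,

$$\sup_{0\le\lambda\le1}\left|\frac{G_0(t(\lambda))}{Q(t(\lambda))}-e^{\lambda\zeta-\lambda^2/2}\right|=o_P(1).\tag{16}$$

**Step 3: the BH cutoff.** Let $\widehat G(t)=p^{-1}\#\{k:\|Z_k\|^2\ge t\}$. For each $q$, take $p$ so large that rounding and sampling errors in all groups are $o_P\{Q(t(1))\}$, uniformly in $t$. This is possible by the Dvoretzky–Kiefer–Wolfowitz inequality, applied given $\omega$.

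BH rejects when $\|Z_k\|^2\ge\hat t$, where $\hat t$ is the smallest $t$ with $\widehat G(t)\ge H(t/s^2)/\alpha$. Equality holds at $\hat t$. By Lemma A.2 and (13), on the event $\hat t\le t(1)$,

$$\mathrm{FDP}=\pi_0\alpha\,G_0(\hat t)/Q(\hat t)+o_P(1).\tag{17}$$

With probability tending to one there is no crossing to the left of $I$, since there $H(t/s^2)>1/2\ge\alpha$.

For $t\in I$, put $x=1+3(\tau-\sqrt t)\in[1,C]$. With $a_{k1}$ the first coordinate of $a_k$, we have

$$G_1(t;\varrho)=\Pr(\sqrt d\,a_{k1}\ge-x\sqrt d/\varrho).$$

The density of $\sqrt d\,a_{k1}$ converges locally uniformly to $\varphi$. Also $\|\omega\|/\sqrt d=1+\zeta/\sqrt{2d}+O_P(1/d)$. Together with (13), (15) and Lemma A.2, this gives, uniformly on $I$,

$$\widehat G(t)-\frac{H(t/s^2)}\alpha=\pi_2-\Delta(t)-\frac{\pi_1x\varphi(x)\zeta}{\sqrt{2d}}+o_P(d^{-1/2}).$$

The maximum of $\pi_2-\Delta$ on $I$ is zero, and $x\varphi(x)$ is bounded away from zero. Outside an event of vanishing probability, we obtain the following two cases.

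- **If $\zeta<0$,** a crossing occurs in $I$. Since $Q$ is bounded away from zero on $I$, (15) and (17) give $\mathrm{FDP}=\pi_0\alpha+o_P(1)$.

- **If $0<\zeta<4$,** there is no crossing in $I$. Fix a small $\eta>0$. By Lemma A.1(4), $\pi_3/Q(t(0.1-\eta))\to0$ and $\pi_3/Q(t(0.1+\eta))\to\infty$. For $\tau^2<t\le t(0.1-\eta)$, (14) and (16) give
$$\widehat G(t)/Q(t)\le e^{0.4}+1/4+o_P(1).$$
Since $e^{0.4}+1/4<2\le1/\alpha$, there is no crossing in that range, while there is one at $t(0.1+\eta)$. As $\eta$ is arbitrary, (16) and (17) give $\mathrm{FDP}=\pi_0\alpha e^{0.1\zeta-0.005}+o_P(1)$.

Consequently,

$$\liminf\mathrm{FDR}\ge0.995\,\alpha\{1/2+\Phi(3.9)-\Phi(-0.1)\}>1.034\,\alpha.$$

For each large $q$, fix directions $a_k$ for which the FDR exceeds $1.033\alpha$.

**Step 4: realization as a regression.** The stacked statistics now have a law $N(M,\boldsymbol\Sigma)$, with $M$ supported on the non-null coordinates. Let $\mathbf E$ be the matrix that embeds those coordinates.

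Let $\mathbf D$ be block diagonal, with blocks $(1-\eta)(\mathbf I-\boldsymbol\Sigma_{kk})\succ0$ for non-null $k$, where $0<\eta<1$. Set

$$\boldsymbol\Theta=(1-\eta)\boldsymbol\Sigma+\eta\mathbf I+\mathbf E\mathbf D\mathbf E^T,\qquad\mathbf B=(\mathbf D^{-1}-\mathbf E^T\boldsymbol\Theta^{-1}\mathbf E)^{-1}.$$

Then $\boldsymbol\Theta$ has identity diagonal blocks. Also $\mathbf B\succ0$, by the Schur complement criterion and $\boldsymbol\Theta-\mathbf E\mathbf D\mathbf E^T\succ0$.

Let the stacked rows be $X\sim N(0,\boldsymbol\Theta^{-1})$, and let $Y\in\{0,1\}$ satisfy

$$\Pr(Y=1\mid X)=\exp\{-(\mathbf E^TX-x_0)^T\mathbf B(\mathbf E^TX-x_0)/2\}.$$

The active rows are exactly the non-null ones. By the Woodbury identity,

$$\boldsymbol\Theta X\mid Y=1\ \sim\ N\{\mathbf E\mathbf Dx_0,\ (1-\eta)\boldsymbol\Sigma+\eta\mathbf I\}.$$

Let $\varpi=\Pr(Y=1)$ when $x_0=0$, and take $x_0=\mathbf D^{-1}\mathbf E^TM/\sqrt{n\varpi}$. Use $w_i=Y_i/(\sum_lY_l)^{1/2}$, with equal weights if all responses vanish.

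As $n\to\infty$, $\sum_lY_l/(n\varpi)\to1$ in probability. Letting $n\to\infty$ and then $\eta\to0$, the statistics (3) converge in law to $N(M,\boldsymbol\Sigma)$. Because $s^2$ has a density, almost surely no limiting $p$-value equals a BH critical value. The FDR therefore converges, and it exceeds $1.03\alpha$ for suitable $\eta$ and $n$. ∎

## E Proof of Theorem 3.6

Condition on estimates satisfying (5), with $\varepsilon\le1/2$, and fix an inactive row $j$. Define

$$x=\Omega_{jj}^{-1/2}\mathbf V^{-1/2}\bar{\mathbf X}^T\boldsymbol\Omega\mathbf e_j,\qquad\bar{\mathbf X}^{(j)}=(\mathbf I-\mathbf e_j\mathbf e_j^T\boldsymbol\Omega/\Omega_{jj})\bar{\mathbf X}.$$

As in Section B, $x\sim N(0,\mathbf I)$ is independent of $\bar{\mathbf X}^{(j)}$. With $\mathbf G=\widehat{\boldsymbol\Gamma}^{1/2}\mathbf V^{1/2}$, the estimated statistics are $\widehat Z_k=\mathbf G(S_k+\rho_kx)$, where

$$S_k=\widehat\Omega_{kk}^{-1/2}\mathbf V^{-1/2}(\bar{\mathbf X}^{(j)})^T\widehat{\boldsymbol\Omega}\mathbf e_k,\qquad\rho_k=\widehat\Omega_{kj}(\widehat\Omega_{kk}\Omega_{jj})^{-1/2}.$$

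Here $\|\mathbf G^T\mathbf G-\mathbf I\|\le\varepsilon$ and $\rho_j^2\le1+\varepsilon$. Put $\theta=x/\|x\|$, $f=\|x\|^2/s^2$ and $u=H(f)$.

**Monotonicity.** For $S_k\ne0$, let $\phi_k$ be the angle between $\mathbf GS_k$ and $\mathbf G\theta$. Then $|\cos\phi_k|\le2|\langle a_k,\theta\rangle|$, where $a_k$ is the unit vector along $\mathbf G^T\mathbf GS_k$. By (6), except with probability $2pe^{-3L}$, all $k$ satisfy

$$1/\sin\phi_k\le1+CL/q\le1+H^{-1}(1/2).$$

The last inequality holds eventually, by $\nu=o(q^2/L)$ and Lemma A.1(2). This event does not involve $u$. On it, representation (7) holds with $g_k(r)=\|\mathbf G(S_k/\sqrt W+r\rho_k\theta)\|$, where $W=\|x\|^2+s^2$. Lemma C.1 with $\kappa=1$ shows that $R(u)$ is nonincreasing on $(0,1/2]$.

**Calibration.** Let $a=\boldsymbol\Omega^{1/2}\mathbf e_j/\sqrt{\Omega_{jj}}$ and $g=(\mathbf I-\boldsymbol\Omega\mathbf e_j\mathbf e_j^T/\Omega_{jj})\widehat{\boldsymbol\Omega}\mathbf e_j$. Then

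$$\mathbf U^{1/2}g=\sqrt{\Omega_{jj}}\,(\mathbf I-aa^T)(\mathbf U^{1/2}\widehat{\boldsymbol\Omega}\mathbf U^{1/2}-\mathbf I)a,$$

which has norm at most $\varepsilon\sqrt{\Omega_{jj}}$.

We have $S_j=\widehat\Omega_{jj}^{-1/2}\sum_iw_i\mathbf V^{-1/2}\mathbf X_i^Tg$. Hence $\|S_j\|\le2\varepsilon\|\boldsymbol\Xi\|$ for an $n\times q$ standard Gaussian matrix $\boldsymbol\Xi$, whatever the weights. By (6) and standard Gaussian norm bounds, except with probability $Ce^{-3L}$,

$$\|S_j\|^2\le C\varepsilon^2(n+q),\qquad|\langle S_j,\theta\rangle|\le\|S_j\|\sqrt{6L/q},\qquad\|x\|^2\ge q/2.$$

Expanding $\|S_j+\rho_jx\|^2$ then gives $\|\widehat Z_j\|^2\le e^\gamma\|x\|^2$, where

$$\gamma=C(\varepsilon+\varepsilon^2n/q+L/q)=o\{(qL)^{-1/2}\}.$$

If $j$ is rejected, then $f\ge e^{-\gamma}H^{-1}(\alpha R/p)$. Lemma A.1(3) yields $u\le\alpha'R/p$, where $\alpha'=\alpha\exp(C\gamma\sqrt{qL})=\alpha+o(1)$.

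**Conclusion.** Eventually $\alpha'\le1/2$. Apply the argument in (12) to the set $\{u:u\le\alpha'R(u)/p\}$. It bounds the contribution of $j$ to the FDR by $\alpha'/p+Cpe^{-3L}$. Summing over inactive rows and adding the probability that (5) fails completes the proof. ∎
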